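\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{A Short Disproof of the Randomized Metric Distortion Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In metric single winner determination, voters and candidates lie in an unknown metric space, and a candidate close to the voters must be chosen from the voters' rankings alone. Pulyassary and Swamy showed, by solving a linear program, that every randomized social choice function has distortion at least $2.063164$. We prove the slightly larger bound $31/15=2.066\ldots$ by a short argument with two cases. Each case places the voters and candidates at a few integer points of the Manhattan plane (with ties and colocation allowed, as usual) and adds up distances. The proof uses no linear program, matrix inversion or numerical optimization, and leaves no triangle inequality to verify. It does not improve the best known lower bound, $2.11264$, of Charikar and Ramakrishnan.
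\end{abstract}

\section{Introduction}

A social choice function usually learns how the agents rank the outcomes, but not what each outcome costs them. It therefore cannot always find the outcome of least total cost. The worst-case factor that it loses is its \emph{distortion}, a notion due to Procaccia and Rosenschein \cite{PR}. In the metric single winner determination problem, the outcomes are candidates and the costs are distances in a metric space. Here the optimal distortion of a deterministic social choice function is $3$ \cite{ABEPS, GHS}.

For randomized social choice functions, an example with two candidates gives a lower bound of $2$, and this is attainable when the metric is known to be a line \cite{AP, FFG}. Goel, Krishnaswamy and Munagala \cite{GKM} conjectured that it is attainable in general. Two independent papers refuted the conjecture. Pulyassary and Swamy \cite{PS} proved a lower bound of $2.063164$ by solving a linear program for an instance with seven voters and seven candidates. Their certificate consists of seven metrics with numerically computed weights. Charikar and Ramakrishnan \cite{CR} proved lower bounds that tend to about $2.11264$ as the number of candidates grows. They associate a metric with each candidate, invert the pairwise comparison matrix of a three-parameter family of elections, check the signs of the column sums of the inverse, and optimize the parameters. In the other direction, the upper bound has come down to $2.753$ \cite{CRWW} and, recently, to $2.1248$ \cite{CFHRWY}.

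We give a direct proof of the theorem of \cite{PS}, with the constant $31/15$ (Theorem~\ref{thm:main}). Our instance has ten voters, two extreme candidates and many moderate ones. If an extreme candidate is chosen with probability at most $1/5$, we make that candidate optimal. Otherwise, we make the least likely moderate candidate optimal. Each case needs one metric, so there is no system of inequalities to solve. Both metrics come from points in the Manhattan plane. This makes the triangle inequality automatic, and shows that the conjecture already fails in that space. Section~\ref{sec:variant}, which the main proof does not use, gives a variant for general metrics. Its bound exceeds $2.063164$ with six candidates and tends to $19/9=2.111\ldots$, slightly below the bound of \cite{CR}.

The ingredients owe much to earlier work. Our instance is a symmetric, pared-down relative of the elections in \cite{CR}, which also have two polarizing candidates and a block of pairwise tied ones. (It is noted there that fixing one parameter shortens the calculation and still gives $2.0972$.) Two large groups of voters with nearly opposite rankings also appear in \cite{PS}. Our first metric is the one from the two-candidate example \cite{ABEPS, AP, FFG}. The second has the same voter--candidate distances as a $(1,3)$-metric of \cite{CR}. Our contribution is an instance on which these two metrics suffice, the case distinction between them, and the realization in the plane.

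\section{Preliminaries}

Following \cite{PS}, we call the voters \emph{clients} and the candidates \emph{facilities}, and denote the two sets by $\mathcal{C}$ and $\mathcal{F}$. They occupy points of a metric space, and $d_{ij}$ is the distance between facility $i$ and client $j$. The cost of facility $i$ is $\cost(i)=\sum_{j\in\mathcal{C}}d_{ij}$. A preference profile $\sigma$ gives a ranking $\succ_j$ of $\mathcal{F}$ for each client $j$. The metric $d$ is \emph{consistent} with $\sigma$, written $d\triangleleft\sigma$, if $i\succ_j i'$ implies $d_{ij}\le d_{i'j}$. As in \cite{PS, CR}, distances may be tied, and several clients or facilities may occupy the same point.

A randomized \emph{social choice function} (SCF) $f$ assigns to each profile $\sigma$ a probability distribution $q=f(\sigma)$ on $\mathcal{F}$. We write
\[
\rho(q,d)=\frac{\sum_{i\in\mathcal{F}}q_i\cost(i)}{\min_{o\in\mathcal{F}}\cost(o)},
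\qquad
\text{distortion}(f)=\sup_{\sigma}\,\sup_{d\triangleleft\sigma}\rho(f(\sigma),d).
\]
The \emph{Manhattan plane} is $\mathbb{R}^2$ with the distance $|x-x'|+|y-y'|$ between $(x,y)$ and $(x',y')$.

\section{Constructing hard instances for randomized SCFs}

\subsection{A lower bound from two metrics}

We now prove that every randomized SCF has distortion at least $31/15$.

\begin{theorem}\label{thm:main}
There is an instance $(\mathcal{C},\mathcal{F},\sigma)$ on which every randomized SCF $f$ satisfies
\[
\sup_{d\triangleleft\sigma}\rho(f(\sigma),d)\ \ge\ \frac{31}{15}\ >\ 2.063164 .
\]
This remains true if the clients and facilities must occupy (not necessarily distinct) points of the Manhattan plane.
\end{theorem}

\begin{proof}
Let $\mathcal{F}=\{a,b,c_1,\dots,c_{100}\}$, and let $\mathcal{C}=\{1,\dots,10\}$ have the following rankings.
\begin{align*}
1,2,3,4:&\quad a\succ c_1\succ\dots\succ c_{100}\succ b, &
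9:&\quad c_1\succ\dots\succ c_{100}\succ a\succ b,\\
5,6,7,8:&\quad b\succ c_{100}\succ\dots\succ c_1\succ a, &
10:&\quad c_{100}\succ\dots\succ c_1\succ b\succ a.
\end{align*}
Let $q=f(\sigma)$. By the symmetry of the profile, we may assume that $q_a\le q_b$.

\medskip\noindent
\emph{Case 1: $q_a\le 1/5$.} On the $x$-axis, place $a$ and clients $1,\dots,4$ at $0$, the other six clients at $1$, and all other facilities at $2$. This is consistent with $\sigma$: clients $1,\dots,4$ are at their first choice and equally far from all other facilities, and the remaining clients are equally far from all facilities. Facility $a$ costs $6$, and every other facility costs $4\cdot2+6=14$. Hence
\[
\rho(q,d)=\frac{14-8q_a}{6}\ \ge\ \frac{31}{15}.
\]

\medskip\noindent
\emph{Case 2: $q_a>1/5$.} Then $q_a+q_b>2/5$. Choose $t$ with $q_{c_t}\le 1/100$, and place the clients and facilities at the points given in the following table. Its entries are the resulting Manhattan distances.
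\begin{center}
\begin{tabular}{llccccc}
\toprule
 & & clients $1,\dots,4$ & clients $5,\dots,8$ & client $9$ & client $10$ & \\
facility & at & at $(-1,0)$ & at $(1,0)$ & at $(0,1)$ & at $(0,-1)$ & cost\\
\midrule
$a$            & $(-2,0)$ & 1 & 3 & 3 & 3 & 22\\
$c_s$, $s<t$   & $(-1,1)$ & 1 & 3 & 1 & 3 & 20\\
$c_t$          & $(0,0)$  & 1 & 1 & 1 & 1 & 10\\
$c_s$, $s>t$   & $(1,-1)$ & 3 & 1 & 3 & 1 & 20\\
$b$            & $(2,0)$  & 3 & 1 & 3 & 3 & 22\\
\bottomrule
\end{tabular}
\end{center}
Every client is at distance $3$ from the facilities that it ranks below $c_t$, and at distance $1$ from the others. So this placement is consistent with $\sigma$, and
\[
\rho(q,d)=\frac{20+2(q_a+q_b)-10q_{c_t}}{10}\ >\ \frac{20+0.8-0.1}{10}=2.07\ >\ \frac{31}{15}.\qedhere
\]
\end{proof}

\subsection{A variant for general metrics}\label{sec:variant}

The numbers above were chosen for easy arithmetic. If we leave the plane and use a third metric, we can have either fewer facilities or a larger bound. Here we use the $(0,1,2,3)$-metrics of \cite{CR}, whose construction we repeat for completeness.

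\begin{theorem}\label{thm:variant}
For every integer $k\ge1$, there is an instance with ten clients and $k+3$ facilities on which every randomized SCF $f$ satisfies
\[
\sup_{d\triangleleft\sigma}\rho(f(\sigma),d)\ \ge\ \frac{19k+40}{9k+20},
\]
where $d$ ranges over all consistent metrics. The bound equals $97/47>2.063164$ for $k=3$, and tends to $19/9$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Let $\mathcal{F}=\{a,b,e,c_1,\dots,c_k\}$. Write $K$ for the list $c_1\succ\dots\succ c_k$ and $\overline{K}$ for its reverse. The rankings are
\begin{align*}
\text{three clients:}&\quad a\succ K\succ e\succ b, & \text{three clients:}&\quad b\succ \overline{K}\succ e\succ a,\\
\text{one client:}&\quad a\succ e\succ K\succ b, & \text{one client:}&\quad b\succ e\succ \overline{K}\succ a,\\
\text{one client:}&\quad e\succ K\succ a\succ b, & \text{one client:}&\quad e\succ \overline{K}\succ b\succ a.
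\end{align*}
Let $q=f(\sigma)$, where by symmetry $q_a\le q_b$. We may assume that the supremum in the statement is finite, and we write it as $1+2\lambda$.

Fix a facility $o$. Put each client at distance $3$ from the facilities that it ranks below $o$ and at distance $1$ from the others. Put any two facilities, and any two clients, at distance $2$. This is a metric, since every triangle has sides $(2,2,2)$, $(2,1,1)$, $(2,1,3)$ or $(2,3,3)$. Now move each client who ranks $o$ first to the point occupied by $o$. The result is consistent with $\sigma$. Moreover, $\cost(o)$ is the number of clients who do not rank $o$ first, and $\cost(i)=\cost(o)+2n_{oi}$, where $n_{oi}$ is the number of clients who rank $o$ strictly above $i$. Therefore $\sum_i q_i n_{oi}\le\lambda\cost(o)$.

Let $u=(q_a+q_b)/2$ and $w=\sum_s q_{c_s}$, and choose $t$ with $q_{c_t}\le w/k$. Taking $o=a$, $o=e$ and $o=c_t$ in turn gives
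\begin{align*}
6\lambda&\ \ge\ 4(1-q_a)+q_b\ \ge\ 4-3u,\\
8\lambda&\ \ge\ 12u+4w,\\
10\lambda&\ \ge\ 6(1-w)+5(w-q_{c_t})\ \ge\ 6-(1+5/k)\,w.
\end{align*}
Adding a quarter of the second inequality to the first yields $w\le 8\lambda-4$. Substituting this in the third yields $\lambda\ge(5k+10)/(9k+20)$, which is the stated bound on $1+2\lambda$.
\end{proof}

\end{document}
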